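# The gap between phase locking and global synchronization of Kuramoto oscillators in tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, the smallest coupling at which Kuramoto oscillators have a phase-locked state is known explicitly. This paper asks by what factor it must be exceeded to guarantee frequency synchronization from *every* initial condition. We treat the classical model and the frequency-dependent model, the latter with exogenous frequencies within a factor two of each other. For every tree with $n$ nodes and algebraic connectivity $\lambda_2$, the worst-case factor over frequencies and link weights is of order $\sqrt{n+1/\lambda_2}$, up to $\sqrt{\log n}$. It is $\Theta(n)$ on lines and $\Theta(\sqrt n)$ on complete $d$-ary trees. With identical links, the factor is $O(n)$ on all trees and at least of order $n/\log^2 n$ on a family of double brooms. The lower bounds come from periodic phase-slipping solutions, which we do not claim to be attracting.

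## I. Introduction

A synchronization condition can guarantee that a phase-locked state exists, or that the network reaches one. On trees the first question is settled: a locked state exists if and only if each link can carry the frequency imbalance between its two sides [1], [2].

The second question is less well understood. Jafarian, Yi, Pirani, Sandberg and Johansson [3] studied trees in which the coupling of each oscillator is proportional to its exogenous frequency. They gave a spectral sufficient condition, for initial relative phases smaller than $\pi/2$, and examined its dependence on the shape and size of the tree. Outside that region, phase-slipping solutions can coexist with a stable locked state. This occurs in small arrays and chains [4], [5], and it underlies the hysteresis of explosive synchronization. On stars the coexistence extends over a range of couplings whose ratio is of order $\sqrt n$ [6], [7].

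*Main contributions:* We define the safety factor $\Gamma$ of a tree as the least multiple of the locking threshold above which all solutions synchronize, whatever the link weights and frequencies. We prove that, for every tree,

$$\frac1C\sqrt{n+\frac1{\lambda_2\log n}}\ \le\ \Gamma\ \le\ C\sqrt{n+\frac1{\lambda_2}},$$

where $C$ is an absolute constant. This holds for the classical model, and for the frequency-dependent model with $\omega_{\max}\le2\omega_{\min}$. The order $\sqrt n$ of the star is therefore the smallest possible. The largest possible order is $n$, and it is attained by the line, which has no hub.

That lower bound uses unequal link weights. For identical links, as in [3], we construct trees whose factor is at least $n/(C\log^2n)$. The worst-case exponent over trees is thus one in that setting too.

In contrast with [1]–[3], the initial phases here are unrestricted. In contrast with [4]–[7], the tree is arbitrary and the gap is bounded from both sides.

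The upper bound uses the Bakaev–Guzh Lyapunov function from the theory of pendulum-like systems [8]; see [9] for a related approach to microgrids. What we add there is an estimate adapted to trees. The main work is in the lower bounds. They use the decoupled states known for rings [10], the time-reversal symmetry exploited in [4], and Moser's device of leaving the frequencies as unknowns [11].

Section II formulates the problem. Section III bounds the safety factor of an arbitrary tree, Section IV treats identical links, and Section V concludes.

## II. Preliminaries and Problem formulation

Let $\mathcal G$ be a tree with $n\ge2$ nodes and incidence matrix $B$. The smallest eigenvalue of the edge Laplacian $B^TB$ is the algebraic connectivity $\lambda_2$, and $\lambda_2\ge4/n^2$ [12]. Every tree has a *centroid*, a node whose removal leaves branches with at most $n/2$ nodes.

**Definition 1.** Delete the edges of a path with $N\ge1$ edges. Let $M$ be the smaller of the sizes of the two components that contain its endpoints. The *bottleneck number* $\ell$ of $\mathcal G$ is the maximum of $NM$ over all paths.

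**Notation.** Products, quotients and functions of vectors are taken entrywise. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$. The letter $C$ denotes absolute constants that may change from line to line.

### A. Problem formulation

Consider

$$\dot\theta_i=\omega_i-\kappa w_i\sum_{j\in\mathcal N_i}a_{ij}\sin(\theta_i-\theta_j),\tag{1}$$

with $\kappa>0$, gains $w_i>0$ and symmetric link weights $a_{ij}>0$. The model of [3] has $w_i=\omega_i$ and $a_{ij}=1$.

**Assumption 1.** Either $w_i=1$ for all $i$, or $w_i=\omega_i>0$ for all $i$ and $\omega_{\max}\le2\omega_{\min}$.

Put $W=\operatorname{diag}(w_i)$ and $\Omega=\sum_i(\omega_i/w_i)/\sum_i(1/w_i)$. The *flow* $f$ is the unique edge vector with $Bf=W^{-1}(\omega-\Omega\mathbf 1)$. With $x=B^T\theta$, system (1) reads

$$\dot\theta-\Omega\mathbf 1=-WBu,\qquad u=\kappa a\sin x-f.\tag{2}$$

Locked states are the zeros of $u$. They exist exactly when $\kappa\ge\kappa_{\rm lock}:=\max_e|f_e|/a_e$.

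**Definition 2.** The network *synchronizes globally* if $\dot\theta_i-\dot\theta_j\to0$ for all $i,j$ and every initial condition. For either model in Assumption 1, the *safety factor* $\Gamma(\mathcal G)$ is the infimum of the numbers $g$ such that $\kappa>g\kappa_{\rm lock}$ implies global synchronization for all weights and all admissible frequencies.

Clearly $\Gamma\ge1$. We call a solution *running* if $x$ is periodic modulo $2\pi$ and unbounded. Such a solution never synchronizes.

To construct running solutions, we set $\omega=\mathbf 1+\kappa\nu$, pass to the frame rotating at unit speed and multiply time by $\kappa$. This gives

$$\dot\theta=\nu-WB(a\sin B^T\theta),\qquad W=I\ \text{ or }\ W=I+\kappa\operatorname{diag}\nu.\tag{3}$$

For (3), $f$ denotes the flow computed from $\nu$, and $|f_e|/a_e$ is the *load* of edge $e$. The largest load equals $\kappa_{\rm lock}/\kappa$. Assumption 1 holds when $\kappa$ is small. Hence a running solution of (3), with small $\kappa$ and all loads at most $1/g$, proves $\Gamma\ge g$.

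## III. The coupling strength

The main result is the following.

**Proposition 1.** *For every tree and either model in Assumption 1,*

$$\frac1C\sqrt{n+\ell}\ \le\ \Gamma(\mathcal G)\ \le\ \frac{\pi}{\sqrt2}\sqrt{n+8/\lambda_2},$$

*and $\ell/2\le1/\lambda_2\le2\ell\log_2n$.*

The proof occupies Sections III-A to III-C.

### A. A sufficient condition

Root the tree at a centroid $o$. Let $\mathcal G_i$ be the subtree rooted at $i$, with $n_i$ nodes. For a node vector $g\ge0$, put $G_i=\sum_{j\in\mathcal G_i}g_j$. If $g=|Bu|$, then $|u_e|\le G_i$ on the edge $e$ joining $i$ to its parent.

**Lemma 1.** *We have $\sum_{i\ne o}G_i^2\le2|g|_2^2/\lambda_2$ and $\ell/2\le1/\lambda_2\le2\ell\log_2n$.*

*Proof.* Let $S$ be a branch at $o$. Choose $u$ so that $Bu$ equals $g$ on $S$ and is constant off $S$. Since $|S|\le n/2$,

$$\lambda_2\sum_{i\in S}G_i^2\le\lambda_2|u|_2^2\le|Bu|_2^2\le2\sum_{i\in S}g_i^2 .$$

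Summing over the branches gives the first claim.

Next, send a unit flow $u$ along a path as in Definition 1, spreading its sources and sinks evenly over the two end components. Then $|u|_2^2\ge N$ and $|Bu|_2^2\le2/M$. Hence $\lambda_2\le2/\ell$.

Finally, the nodes $i\ne o$ with $2^j\le n_i<2^{j+1}$ form descending paths whose top nodes have disjoint subtrees. If such a path has $N$ nodes, their parent edges show that $N2^j\le\ell$. By Cauchy–Schwarz, this class of nodes contributes at most $2\ell|g|_2^2$ to $\sum_{i\neq o} G_i^2$. There are at most $\log_2n$ classes. Taking $g=|Bu|$ gives $|u|_2^2\le2\ell\log_2n\,|Bu|_2^2$ for every $u$. ∎

**Proposition 2.** *On any tree, with any positive gains and weights, every solution of (1) converges to a locked state if*

$$\kappa>\frac\pi2\sqrt{\frac{w_{\max}}{w_{\min}}\Big(n+\frac8{\lambda_2}\Big)}\ \kappa_{\rm lock}.\tag{4}$$

*Proof.* Regard $u_e$ as a function of $x_e$, and put $\rho_e=\int_0^{2\pi}u_e\big/\int_0^{2\pi}|u_e|$. The denominator is at least $4\kappa a_e$, so $|\rho_e|\le\pi\kappa_{\rm lock}/(2\kappa)$. The function

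$$V=\sum_e\int_0^{x_e}(u_e-\rho_e|u_e|)$$

is periodic in every $x_e$. With $v=\dot\theta-\Omega\mathbf 1$, equation (2) gives

$$\dot V\le-\sum_i\frac{v_i^2}{w_i}+\frac{\pi\kappa_{\rm lock}}{2\kappa}\sum_i|v_i|\sum_{e\ni i}|u_e|.$$

Take $g=|Bu|=|v|/w$. The inner sum is at most $2G_i$ for $i\ne o$, and at most $\sqrt n|g|_2$ for $i=o$. By Lemma 1, the double sum is at most

$$\sqrt{n+8/\lambda_2}\,|v|_2|g|_2\le\sqrt{\frac{w_{\max}}{w_{\min}}\Big(n+\frac8{\lambda_2}\Big)}\sum_i\frac{v_i^2}{w_i}.$$

Under (4), $\dot V<0$ unless $v=0$. There are finitely many equilibria on the torus of relative phases, so LaSalle's principle gives convergence to one of them. ∎

### B. A running solution on a line with heavy ends

Consider nodes $0,\dots,N$, with $N$ even, and let $(B^T\theta)_e=\theta_e-\theta_{e-1}$. Give the interior nodes masses $m_i=1$ and the end nodes masses $m_0,m_N$. Put

$$M=\min(m_0,m_N),\qquad D=\operatorname{diag}(m_i)^{-1}B,\qquad\|\theta\|^2=\sum_im_i\theta_i^2 .$$

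Then $\|Du\|^2=u_1^2/m_0+\sum_{0<i<N}(u_i-u_{i+1})^2+u_N^2/m_N$. For a function of time, a norm written without a time argument includes the supremum over time. We study

$$\dot\theta=\nu-D(a\sin B^T\theta)+R(t),\tag{5}$$

where $R$ will represent the rest of the tree. The flow is defined by $Df=\nu-\bar\nu\mathbf 1$, with $\bar\nu$ the mass-weighted mean of $\nu$.

Let

$$k_i=\sin(\pi i/2),\qquad\sigma=B^Tk=(1,-1,-1,1,\dots),\qquad H=D\operatorname{diag}(a\sigma)B^T .$$

The matrix $H$ is self-adjoint for $\|\cdot\|$. Its spectrum lies in $[-4,4]$ when $a\le1$. Also,

$$D\sigma=2k+r,\qquad\|r\|^2\le2/M .$$

Choose $\theta^*$ with relative phase $0$ where $\sigma_e=1$ and $\pi$ where $\sigma_e=-1$. At the state $\theta^*+bk$, every relative phase has sine equal to $\sin b$. For nearly equal weights, the torques on the interior nodes therefore nearly cancel at every $b$. We look for a solution near this circle of states.

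**Lemma 2.** *If $M\ge2N$, there are $a\in[1/2,1]^N$ and $\Lambda>0$ with*

$$B^TDa=\Lambda/a,\qquad\frac1{4NM}\le\Lambda\le\frac2{NM},\qquad\|Da\|^2\le\frac2M .$$

*Proof.* Minimize $\frac12\|Da\|^2-\sum_e\log a_e$ over $a>0$, and rescale the minimizer so that $\max a_e=1$. This gives the equation for some $\Lambda>0$.

The entries of $Da$ then increase from $-a_1/m_0$ to $a_N/m_N$. Hence $|a_i-a_{i+1}|\le1/M$, and so $a\ge1/2$. The remaining bounds follow from $\Lambda\sum_e1/a_e=a_1/m_0+a_N/m_N$ and $\|Da\|^2=\Lambda N$. ∎

Use these weights. Let $\beta\le1/8$ be a small absolute constant, to be chosen below, and put

$$c=\sqrt{\Lambda/\beta},\qquad\varepsilon=c/\sqrt M.$$

Then $1/M\le1/\sqrt{NM}\le c$. We take $NM$ large enough that $c\le1/2$.

The solution of $A'(s)=\Lambda/(c-2sA(s))$, $A(0)=0$, is odd and satisfies $0\le A(s)\le2\beta cs$ on $[0,1]$. Setting $\alpha=A(\cos b)$ therefore gives a solution of

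$$\dot b=c-2\alpha\cos b,\qquad\dot\alpha=-\Lambda\sin b,\tag{6}$$

with $|\alpha|\le2\beta c|\cos b|$. The speed $\dot b\in[c/2,c]$ is a function of $\sin b$. Let $T\le4\pi/c$ be the time in which $b$ advances by $2\pi$.

**Lemma 3.** *For every continuous $T$-periodic $F$, there are a constant vector $\gamma$ and a $T$-periodic $\eta$, both linear in $F$, such that*

$$\dot\eta=\gamma-\cos b\,H\eta+F,\tag{7}$$

$$\|\eta\|\le\frac{C\|F\|}c,\qquad\|H\eta\|\le\frac{C\|F\|}{\sqrt c},\qquad\|\gamma\|\le Cc\int_0^T\frac{\|F(t)\|\,dt}{|\cos b|+\sqrt c}.$$

*The constants do not depend on $\beta$.*

*Proof.* A primitive $\tau$ of $\cos b$ is a function of $\sin b$ with derivative in $[1/c,2/c]$. So the set $\{t\in[0,T]:|\tau(t)-\tau_0|\le d\}$ has measure at most $C\min(1/c,\sqrt{d/c})$. The reverse bound holds, up to a constant, when $\tau_0$ is an extreme value of $\tau$. Consequently,

$$\int_0^Te^{-|\mu||\tau-\tau_0|}\le\frac C{\sqrt{c(c+|\mu|)}},\qquad\int_0^T\frac1{1+|\tau-\tau_0|}\le\frac C{\sqrt c},\tag{8}$$

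and the first bound is two-sided for extreme $\tau_0$.

Work on the eigenspace of $H$ with eigenvalue $\mu$. Let $\tau_*=\max\tau$ if $\mu\ge0$ and $\tau_*=\min\tau$ otherwise, and put $E=e^{\mu(\tau-\tau_*)}$. Equation (7) becomes $\frac d{dt}(E\eta)=E(\gamma+F)$. We take

$$\gamma=-\int EF\Big/\int E,$$

and we require $\eta$ to vanish where $\tau$ takes its other extreme value.

Integrate forward from that time on the arc where $E$ increases, and backward on the other arc. This expresses $\eta(t)$ as an integral of $\gamma+F(s)$ against a kernel bounded by $e^{-|\mu||\tau(t)-\tau(s)|}$. By (8), the kernel of $F\mapsto\eta$ is bounded by

$$e^{-|\mu||\tau(t)-\tau(s)|}+Ce^{-|\mu||\tau(s)-\tau_*|}.$$

The operator norm of the full kernel is the supremum over the eigenvalues. This proves the first estimate. The second follows from (8) and from $|\mu|e^{-|\mu|d}\le C/(1+d)$ for $|\mu|\le4$.

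Finally, $|\tau-\tau_*|\ge\cos^2b/(2c)$. Hence

$$E\Big/\!\int E\ \le\ C\sqrt{c(c+|\mu|)}\,e^{-|\mu|\cos^2b/(2c)}\ \le\ \frac{Cc}{|\cos b|+\sqrt c},$$

which proves the third estimate. ∎

**Proposition 3.** *Let $M\ge2N$, and let $NM$ exceed a suitable absolute constant. For every continuous $T$-periodic $R$ with $\|R\|\le\varepsilon/2$, there are a vector $\nu$ and a solution of (5) with $\theta(t+T)=\theta(t)+2\pi k$, both depending continuously on $R$. For $R=0$, all loads are at most $C/\sqrt{NM}$.*

*Proof.* Substitute

$$\theta=\theta^*+bk+\frac\alpha\Lambda Da+\eta,\qquad\nu=ck+\gamma .$$

Put $z=\sigma\alpha/a$ and $y=\sigma B^T\eta$. By Lemma 2, $\sin B^T\theta=\sin(b+z+y)$. Define

$$q(y)=\sin(b+y)-\sin b-y\cos b .$$

By (6) and $D\sigma=2k+r$, equation (5) is exactly (7) with $F=F_1+F_2+R$, where

$$F_1=-\alpha\cos b\;r-D\big(a[q(z+y)-q(y)]\big),\qquad F_2=-D(aq(y)).$$

We obtain $\eta$ from $F$ by Lemma 3, and solve $F=F_1+F_2+R$ in the ball $\|F\|\le\varepsilon$. Until $\beta$ is fixed, the constants do not depend on it.

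*The term $F_1$.* We have $|q(z)|\le z^2/2$. The function $q(z+y)-q(y)$ has Lipschitz constant at most $|z|$ in $y$. Moreover, $|\alpha|\sqrt N\le1/\sqrt M$ and $\|\eta\|\le C/\sqrt M$. Thus

$$\|F_1(t)\|\le C|\alpha|\big(M^{-1/2}+|\alpha|\sqrt N+\|\eta\|\big)\le C\beta\varepsilon|\cos b|,\tag{9}$$

and $F\mapsto F_1$ has Lipschitz constant at most $C\beta$.

*The term $F_2$.* The norm $[u]=|u|_\infty+c^{-1/4}\|Du\|$ on edge vectors is submultiplicative, and $[1/a]\le C$ by Lemma 2. Put $u=ay$, so that $Du=H\eta$. The inequality $|u|_\infty^2\le|u|_2^2/N+2|u|_2\|Du\|$ and Lemma 3 give

$$[u]\le CJ\|F\|,\qquad J=c^{-1}N^{-1/2}+c^{-3/4}.$$

From $1/M\le1/\sqrt{NM}\le c$ we obtain $J\varepsilon\le2c^{3/4}$ and $J^2\varepsilon\le4$. Now

$$aq(y)=\sum_{j\ge2}\frac{\sin^{(j)}(b)}{j!}\,a^{1-j}u^j .$$

For small $c$, the map $F\mapsto F_2$ therefore has Lipschitz constant at most $Cc^{1/4}J^2\varepsilon\le Cc^{1/4}$. It vanishes at $F=0$.

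*The fixed point.* Fix $\beta$ small, and then take $NM$ large, so that $c$ is small. The map $F\mapsto F_1+F_2+R$ is then a contraction of the ball. Its fixed point depends continuously on $R$.

*The loads.* Let $R=0$. Lemma 3 and (9) give

$$\|\gamma\|\le C\varepsilon\big(1+c^{1/4}\log(1/c)\big)\le C\varepsilon .$$

Since $\nu=\frac c2D\sigma+\gamma-\frac c2r$, it follows that $\|D(f-c\sigma/2)\|\le C\varepsilon$. For any edge vector $u$, summing $m_i(Du)_i$ from the lighter end gives $|u|_\infty\le\sqrt{M+N}\,\|Du\|$. Hence $|f|_\infty\le Cc\le C/\sqrt{NM}$. Since $a\ge1/2$, the claim follows. ∎

### C. Passing to an arbitrary tree

*Proof of Proposition 1.* By Lemma 1 and Proposition 2, it remains to show that $\Gamma\ge\sqrt n/C$ and $\Gamma\ge\sqrt\ell/C$. Since $\Gamma\ge1$, we may assume that $n$, respectively $\ell$, is large.

Fix the tree, let $\delta\to0$, and take $\kappa=\delta^2$ in (3). In this proof, the constants in $O(\cdot)$ may depend on the tree.

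Certain edges will be *strong*, with weight $1/\delta$. The components of the spanning forest of strong edges are called *blocks*. All nodes of a block $S$ receive the same frequency $\nu_S$. Let $\vartheta_S$ be their mean phase, and let $\xi$ collect the relative phases on the strong edges.

Suppose that $|\xi|_\infty\le\sqrt\delta$ and that $\nu$ is bounded. Then each phase differs from its block mean by $O(\sqrt\delta)$, and

$$\dot\xi=-\delta^{-1}A_0\xi+O(1).\tag{10}$$

Here $A_0$, the edge Laplacian of the strong forest, is positive definite. For a prescribed $T$-periodic remainder, (10) has a unique $T$-periodic solution, and it is $O(\delta)$. The strong torques cancel in the equations of the block means. The loads of the strong edges are $O(\delta)$.

*(i) The bound $\sqrt n/C$.* Split the branches at a centroid $o$ into two groups with $m_0,m_2\ge n/4-1$ nodes. Take $N=2$ and the weights $a_1,a_2$ of Lemma 2. Make all edges inside the branches strong. Join a branch $S$ of the first group to $o$ with weight $a_1|S|/m_0$, and treat the second group likewise.

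Let $\vartheta_0$ and $\nu_0$ be the mean phase and mean frequency of the first group. Put $d_S=\vartheta_S-\vartheta_0$, and similarly for the second group. If all $|d_S|\le\delta^{1/4}$, then the two group means and $\theta_o$ satisfy (5) with $R=O(\sqrt\delta)$. In the first group,

$$\dot d_S=(\nu_S-\nu_0)-\frac{a_1}{m_0}\cos(\theta_o-\vartheta_0)\,d_S+O(\sqrt\delta),\tag{11}$$

and the second group is analogous. For a prescribed coefficient and remainder, a unique constant $\nu_S-\nu_0$ gives $d_S(0)=d_S(T)=0$. This constant and $d_S$ are $O(\sqrt\delta)$. They have zero weighted mean over the group, because the remainders do.

Consider constant frequencies and continuous trial functions with the periodicity of Proposition 3. Require that they obey the above bounds on $\xi$ and $d_S$, and that the variables of (5) and the frequencies lie within distance one of their values for $R=0$. Evaluate the remainders in (5), (10) and (11), and the coefficient in (11), on these trial data. Then solve the three equations as described.

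For small $\delta$, this defines a continuous map of a closed bounded convex set into itself. Its image is bounded in $C^1[0,T]$. Schauder's theorem gives a fixed point, which is a running solution of (3).

As $\delta\to0$, the loads of the edges at $o$ converge to those in Proposition 3 for $R=0$. These are at most $C/\sqrt n$.

*(ii) The bound $\sqrt\ell/C$.* Take a path with $N'$ edges that attains $\ell$. If $N'<40$, then $\ell\le20n$ and (i) suffices. Otherwise take a central subpath with $N=4\lfloor N'/20\rfloor$ edges. Its end components have sizes $m_0,m_N$ with $M\ge2N$ and $NM\ge\ell/10$.

Give the subpath the weights of Lemma 2. Give weight $\delta$ to each edge that leaves it at an interior node. Make all other edges strong.

The block means along the subpath satisfy (5) with $R=O(\sqrt\delta)$. A side block $S$, attached at the path node $i$, satisfies $\dot\vartheta_S=\nu_S+O(\delta)$. We solve this equation by choosing $\nu_S$ to make $\vartheta_S$ periodic, with $\vartheta_S(0)=\phi_S$. Here $\phi_S$ is a zero of

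$$\phi\mapsto\int_0^T\sin(\phi-\theta_i^0(t))\,dt,$$

where $\theta^0$ is the solution in Proposition 3 for $R=0$. A zero exists because this function changes sign under $\phi\mapsto\phi+\pi$. The Schauder argument of (i) again gives a running solution.

It remains to check the loads. Because $4$ divides $N$, we have $\sum_ik_i=0$, so the mean velocities of all nodes sum to zero. Their average with weights $1/w_i$ equals the corresponding average $\bar\nu$ of the frequencies. Hence $\bar\nu=O(\kappa)=O(\delta^2)$.

Averaging the equation of a side block over a period gives $\nu_S=o(\delta)$, by the choice of $\phi_S$. So the edges of weight $\delta$ have flows $o(\delta)$, and their loads tend to zero. The loads on the subpath converge to those in Proposition 3, which are at most $C/\sqrt\ell$. ∎

### D. Examples: Effects of the graph structure and size

If every subtree at depth $j$ has at most $s_j$ nodes, then Cauchy–Schwarz at each depth gives $1/\lambda_2\le\sum_{j\ge1}s_j$. In the following examples, the bounds of Proposition 1 agree up to constants.

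**Example 1 (Lines).** Both $\ell$ and $1/\lambda_2$ have order $n^2$. Hence $\Gamma=\Theta(n)$, the largest order among trees.

**Example 2 (Complete trees).** A complete $d$-ary tree with $d\ge2$ has $s_j\le n/d^j$. Hence $\Gamma=\Theta(\sqrt n)$, uniformly in $d$ and in the depth. Binary trees and stars have the same order.

**Example 3 (Double brooms).** Attach $M\ge N$ leaves to each end of a path with $N$ edges. Then $\ell\ge NM$ and $1/\lambda_2\le CNn$. Hence $\Gamma=\Theta(\sqrt{Nn})$, and every exponent between $1/2$ and $1$ occurs.

## IV. Application: Networks with identical links

Under Assumption 1, Proposition 2 and $\lambda_2\ge4/n^2$ show that $\kappa>4n\,\kappa_{\rm lock}$ gives global synchronization on every tree. We now show that the exponent of $n$ cannot be lowered even when all $a_{ij}=1$. In particular, this applies to the model of [3].

**Proposition 4.** *Let $N$ be even and large. Attach $N$ leaves to each end of a path with $N$ edges, so that $n=3N+1$, and let all link weights equal one. For either model in Assumption 1, there are admissible frequencies and a coupling*

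$$\kappa\ge\frac n{C\log^2n}\,\kappa_{\rm lock}$$

*for which (1) has a running solution.*

We use $D,H,k,\sigma,\theta^*,q$ from Section III-B, now with $a=\mathbf 1$ and $m_0=m_N=M=N+1$. Put

$$L=\log M,\qquad c=KL^2/M,\qquad b=ct,\qquad I=\{t:|b|\le\pi/2\}.$$

Here $K$ is a large absolute constant, on which the constants $C$ do not depend until it is fixed. We take $M$ large in terms of $K$.

The weights of Lemma 2 are no longer available. We compensate with estimates in the norms $|\cdot|_\infty$ and $|\eta|_1=\sum_im_i|\eta_i|$.

If $y=\sigma B^T\eta$, then $H\eta=Dy$. Summation by parts gives, for $i<j$,

$$\eta_j-\eta_i=k_jy_j-k_iy_{i+1}+\sum_{i<l<j}k_l(H\eta)_l .\tag{12}$$

**Lemma 4.** *If $c\le|z|\le5$ and $\operatorname{dist}(z,[-4,4])\ge|z|/5$, then $(H-z)^{-1}$ has norm at most $C/|z|$ for both $|\cdot|_\infty$ and $|\cdot|_1$.*

*Proof.* By duality it suffices to treat $|\cdot|_\infty$. Let $H_0$ be the principal submatrix of $H$ on the interior nodes. It is symmetric, with spectrum in $[-4,4]$.

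Let $\zeta$ vanish at both ends, and consider a window of length comparable to $1/|z|$. On this window, the variation of $\sigma B^T\zeta$ is at most $C|z|^{-1/2}|H_0\zeta|_2$. The smallest absolute values of $\zeta$ and of $B^T\zeta$ there are at most $C|z|^{1/2}|\zeta|_2$. By (12) and the spectral theorem,

$$|\zeta|_\infty\le C\big(|z|^{1/2}|\zeta|_2+|z|^{-1/2}|H_0\zeta|_2\big)\le C|z|^{-1/2}|(H_0-z)\zeta|_2 .\tag{13}$$

We localize this bound with an exponential weight, as in the Combes–Thomas method. Suppose that $(H_0-z)\zeta=g$. Fix $j$ and put $\phi_i=e^{-\epsilon|z||i-j|}$. Then

$$|(H_0-z)(\phi\zeta)|_2\le|\phi g|_2+C\epsilon|z||\phi\zeta|_2 .$$

For a small absolute $\epsilon$, the last term is absorbed by the left side. Since $|\phi g|_2\le C|z|^{-1/2}|g|_\infty$, applying (13) to $\phi\zeta$ gives $|\zeta_j|\le C|g|_\infty/|z|$.

Now let $(H-z)\eta=g$, and let $h$ be the affine interpolant of $\eta_0$ and $\eta_N$. The two end equations give $|z||h|_\infty\le|g|_\infty+2|\eta|_\infty/M$. Also $|Hh|_\infty\le4|h|_\infty/N\le|z||h|_\infty$. Applying the bound for $H_0$ to $\eta-h$ yields

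$$|z||\eta|_\infty\le C|g|_\infty+C|\eta|_\infty/M.$$

The last term is absorbed because $M|z|\ge KL^2$. ∎

**Lemma 5.** *For continuous $F$ on $I$, equation (7) has a unique solution $(\eta,\gamma)$ with $\eta=0$ at both ends of $I$. For $p\in\{1,\infty\}$,*

$$|\gamma|_p\le CL|F|_p,\qquad\cos b\,|H\eta(t)|_p\le CL|F|_p,\qquad|\eta(t)|_p\le\frac{CL\cos b}c|F|_p .$$

*Proof.* Replace $H$ by a complex scalar $z$ in

$$\mathcal R=\{|z|\le c\}\cup\{|z|\le5,\ |\operatorname{Im}z|\le|\operatorname{Re}z|\}.$$

With $\tau=\sin b/c$, the boundary conditions force $\gamma_z=-\int_Ie^{z\tau}F\big/\int_Ie^{z\tau}$.

The denominator equals $(\pi/c)I_0(z/c)$, where $I_0$ is the modified Bessel function. Its zeros are imaginary and have modulus greater than $2$. In the double sector, $|I_0(s)|\sim e^{|\operatorname{Re}s|}/\sqrt{2\pi|s|}$ as $s\to\infty$. Thus $\int_I|e^{z\tau}|\le C|\int_Ie^{z\tau}|$ on $\mathcal R$. The solution $(\eta_z,\gamma_z)$ is therefore unique and holomorphic near $\mathcal R$, and $|\gamma_z|_p\le C|F|_p$.

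Compute $\eta_z$ from the left end of $I$ if $\operatorname{Re}z\ge0$, and from the right end otherwise. The kernel is bounded by $e^{-|\operatorname{Re}z||\tau(t)-\tau(s)|}$. By concavity of the cosine, $|\tau(t)-\tau(s)|\ge\frac12|t-s|\cos b(t)$. Hence $|z|\cos b\,|\eta_z(t)|_p\le C|F|_p$ on $\mathcal R$.

Diagonalizing $H$ gives existence and uniqueness, together with the formulas

$$\gamma=\frac1{2\pi \mathrm i}\oint_{\partial\mathcal R}(z-H)^{-1}\gamma_z\,dz,\qquad H\eta=\frac1{2\pi \mathrm i}\oint_{\partial\mathcal R}(z-H)^{-1}z\eta_z\,dz .$$

Lemma 4 and $\oint|dz|/|z|\le CL$ prove the first two estimates. Equation (7) then gives $|\dot\eta|_p\le CL|F|_p$. Integrating from the nearer end of $I$ proves the third. ∎

*Proof of Proposition 4.* We construct half of a periodic orbit of (3), complete it by symmetry, and estimate the loads. The parameter $\kappa$ is chosen last. It is taken so small that the terms arising from $W-I$ fit within the error bounds below.

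*Step 1: The end stars.* Give a hub and its leaves the same frequency. Place half of the leaves at phase $\xi_1$ relative to the hub, and the other half at $\pi+\xi_2$. Put $P=\xi_1+\xi_2$ and $Q=\xi_1-\xi_2$. If $s$ is the torque exerted by the path on the hub, then

$$\dot Q=-\sin\xi_1-\sin\xi_2,\qquad\dot P=-M(\sin\xi_1-\sin\xi_2)-2s .$$

Use $\theta_{\rm hub}+NP/(2M)$ as the phase of the end node. Its derivative is the common frequency plus $s/M$. So, when $|P|\le1/M$ at both stars, the path obeys (5) with

$$|R|_\infty\le1/M,\qquad|R|_1\le3/M .$$

*Step 2: Half of the orbit.* Substitute $\theta=\theta^*+bk+\eta$ and $\nu=ck+\gamma$. Then (5) becomes (7) with

$$F=-\sin b\,D\mathbf 1-Dq(y)+R,\qquad y=\sigma B^T\eta.\tag{14}$$

For $|F|_\infty\le3/M$, Lemma 5 gives

$$|\gamma|_\infty+|\dot\eta|_\infty+\cos b\,|H\eta(t)|_\infty\le\frac{CL}M,\qquad|\eta(t)|_\infty\le\frac{C\cos b}{KL}.\tag{15}$$

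At each time, $|Dq(y)|_\infty\le|y|_\infty|H\eta|_\infty\le C/(KM)$. Also $|D\mathbf 1|_\infty=1/M$. For large $K$, the right side of (14) is therefore again bounded by $3/M$.

For each star, let $\bar s$ be the torque computed from the end-node phase instead of the hub phase. Then $|s-\bar s|\le|P|$ and $|\dot{\bar s}|\le Cc$. Put $Z=Q+2\bar s/M$. For $|P|,|Z|\le1/M$, the star equations read

$$\dot Z=-P+g_1,\qquad\dot P=-MZ+g_2,\qquad|g_1|\le Cc/M,\quad|g_2|\le C/M .$$

For prescribed $g_1,g_2$, impose $P=0$ at both ends of $I$. The variables $P\pm\sqrt MZ$ have eigenvalues $\mp\sqrt M$. Solving the first forward and the second backward gives a unique solution, with

$$|P|+\sqrt M|Z|\le C\big(\sup|g_1|+\sup|g_2|/\sqrt M\big)\le CM^{-3/2}.$$

Given $F$ and trial functions $P,Z$ for both stars, first update $P,Z$ in this way. Then update $F$ by (14), using the new $P,Z$. This is a compact continuous map of the set $\{|F|_\infty\le3/M,\ |P|,|Z|\le1/M\}$ into itself. Schauder's theorem gives a solution on $I$ with $\eta=0$ and $P=0$ at both ends.

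*Step 3: Reflection.* The equations of the relative phases are invariant under $(x,t)\mapsto(\pi-x,-t)$. They are also invariant under exchanging the two groups of leaves at each hub. The composition of these symmetries sends $(\xi_1,\xi_2)$ to $(-\xi_2,-\xi_1)$.

At both ends of $I$, the relative phases on the path equal $\pm\pi/2$ modulo $2\pi$, and $P=0$. Both states are thus fixed by the composition. The solution consequently extends to a periodic one, in which edge $e$ of the path advances by $2\pi\sigma_e$ per period. It is running.

*Step 4: The loads.* The bound on $|\gamma|_\infty$ alone does not control the partial sums of $\gamma$ well enough. We obtain cancellation from an approximate symmetry: a shift by two nodes combined with time reversal.

Define $i'=i+2$ for $1\le i\le N-3$, $i'=i-2$ for $i\in\{N-2,N-1\}$, and $i'=i$ at the two ends. Then $k_{i'}=-k_i$ and $m_{i'}=m_i$. Put

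$$\tilde\eta_i(t)=\eta_{i'}(-t),\qquad\tilde\gamma_i=-\gamma_{i'},\qquad\tilde y=\sigma B^T\tilde\eta .$$

The equation of $\eta$ is $\dot\eta=\gamma-D\sin(b+y)+R$. Define $\tilde R$ by the same equation for the quantities with a tilde.

Away from the ends, $\tilde y_e(t)=-y_{e+2}(-t)$. Hence $\tilde R_i(t)=-R_{i+2}(-t)$ for $2\le i\le N-4$.

For all edges $e,j$ at distance at most three, (12) gives

$$|y_e(-t)-y_j(-t)|+|\tilde y_e(t)+y_j(-t)|\le C|H\eta(-t)|_\infty .$$

In particular, $\tilde\eta$ also satisfies (15). Since $|y|,|\tilde y|\le\cos b$, the sine has derivative at most $2\cos b$ in absolute value on the relevant intervals. Thus the numbers $\sin(b+\tilde y_e(t))$ and $-\sin(-b+y_j(-t))$, for such $e,j$, agree up to $CL/M$. It follows that $m_i|\tilde R_i|\le CL/M$ at the six remaining nodes. Altogether, $|\tilde R|_1\le CL/M$.

The difference $\zeta=\eta-\tilde\eta$ vanishes at both ends of $I$. It solves (7) with the constant $\gamma-\tilde\gamma$ and the forcing

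$$G=-D\big(q(y)-q(\tilde y)\big)+R-\tilde R .$$

Write $q(y)-q(\tilde y)=(y-\tilde y)\chi$, where $\chi=\int_0^1q'(\tilde y+h(y-\tilde y))\,dh$. By (15),

$$|\chi(t)|_\infty\le\frac{C\cos b}{KL},\qquad|\chi_e(t)-\chi_{e+1}(t)|\le\frac{CL}{M\cos b}.$$

The product rule and Lemma 5 with $p=1$ give, at each time,

$$\big|D\big((y-\tilde y)\chi\big)\big|_1\le\frac{C\cos b}{KL}|H\zeta(t)|_1+\frac{CL}{M\cos b}|\zeta(t)|_1\le\frac CK|G|_1 .$$

Fix $K$ large. Then $|G|_1\le CL/M$, and Lemma 5 yields

$$\sum_im_i|\gamma_i+\gamma_{i'}|\le CL^2/M .$$

For every $j$, the sums $\sum_{i\le j}m_i\gamma_i$ and $\sum_{i\le j}m_i\gamma_{i'}$ differ by at most $C|\gamma|_\infty$. Hence all partial sums of $m_i\gamma_i$ are bounded by $CL^2/M$. The partial sums of $m_ick_i$ are bounded by $c$.

The same bound $CL^2/M$ therefore holds for all partial sums of $m_i\nu_i$, including the total, and hence for the flows on the path. The flow on a leaf edge is the difference between one frequency and the mean frequency, so it obeys this bound too. All loads are at most $C\log^2n/n$. ∎

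**Remark 1.** A single running solution excludes global synchronization. The lower bounds thus limit every criterion that certifies convergence from all initial conditions, whatever its method. They do not determine the coupling needed for convergence from almost all initial conditions.

## V. Conclusions

This paper has determined, for every tree and up to a factor $\sqrt{\log n}$, the worst-case gap between phase locking and synchronization from every initial condition. The worst case is taken over link weights and over the frequencies allowed by Assumption 1, and its order is $\sqrt{n+1/\lambda_2}$. With identical links, the largest gap among trees is linear in $n$ up to logarithms, along the family of double brooms.

Three questions remain open: removing the logarithms, finding the gap of a prescribed tree with identical links (in particular the line), and deciding how large the gap can be when the running solution must be attracting.
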